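# A CLASSIFICATION OF COMPACT PROJECTIVE SHAPE SPACES

Claude

*Autonomous unpublished manuscript*

The subject of this paper is the choice of a sample space for projective shape analysis. The set of all projective shapes of $k$ landmarks in $m$ dimensions is not Hausdorff, so some shapes have to be discarded. Two compact choices are in use, one based on a projective frame and one on Tyler standardization. We determine all compact choices, for every $k$ and $m$. They correspond to the integer solutions of an explicit system of linear inequalities, and for fixed $m$ their number is doubly exponential in $k$. Exactly one of them, the Tyler space, is independent of the labelling of the landmarks. A label-invariant compact manifold formed by an open set of projective shapes exists if and only if $k$ and $m+1$ are coprime. Finally, apart from the circle of cross-ratios, the Tyler space is never homogeneous.

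**1. Introduction.** Take $k$ labelled landmarks in $m$ dimensions and a group of transformations. Before their shape can be analyzed statistically, one has to settle on a space in which the shapes lie. For similarity shape in the plane this is Kendall's space $\mathbb{C}P^{k-2}$ [11], and for affine shape it is a Grassmann manifold [17]. In both cases a few degenerate configurations are removed, and what remains has three useful features. It is compact, so that Fréchet means exist. It is unchanged when the landmarks are relabelled. It is also homogeneous, so that the methods of directional statistics apply.

For projective shape, which is what an uncalibrated camera records, it is not clear what to remove. For example, take four points on a line. A shape with $x_1=x_2$ and a shape with $x_3=x_4$ can be limits of the same sequence of shapes. A Hausdorff space contains at most one of them, and nothing in the geometry says which.

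Following work on projective invariants [8], Mardia and Patrangenaru [14] kept the configurations whose first $m+2$ landmarks form a projective frame. This gives the compact symmetric space $(\mathbb{R}P^m)^{k-m-2}$, which depends on the labelling. They also proposed a general strategy: look for an open dense set of shapes with good geometry, homogeneous if possible. Kent and Mardia [12] removed the dependence on labels by using Tyler's standardization [18]. Hotz, Kelma and Kent [10] called for a systematic approach, and described a family of label-invariant Hausdorff manifolds of shapes that are in general not compact. These papers leave open which compact spaces exist, whether the Tyler space has any label-invariant competitor, and whether the three features above can be combined.

We answer all three questions. Every compact projective shape space is obtained by imposing a lower bound on the rank of each subset of landmarks, and we characterize the bounds that occur (Theorem 2.1). The Tyler space is the only one that is invariant under relabelling (Theorem 6.1). Except for four points on a line, it is not homeomorphic to any compact homogeneous space (Theorem 6.2). Our hypotheses are purely topological. In particular, we do not assume that the retained shapes are defined by algebraic or incidence conditions.

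There is related work in complex algebraic geometry. Geometric invariant theory [15] provides the weighted spaces of Example 2.1 below. For $m=1$, the description of complete quotients, including those not given by weights, goes back to [2, 16]. For torus actions, Białynicki-Birula and Sommese [3] conjectured a description of complete quotients by "moment measures," which Heinloth and Zhang [9] proved for smooth varieties. In our problem that description would involve all realizable matroids and their degenerations, and it concerns Zariski open sets over an algebraically closed field. Theorem 2.1 involves only partitions of the landmarks into two or three groups, and it covers arbitrary open sets of real configurations. Our inequalities have appeared in a different problem, as the stability conditions for compactified Jacobians in [5, 19], and the classification in those papers served as a model for ours. The proof of compactness adapts a modification argument of Langton [13].

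The paper is arranged as follows. Section 2 states the classification and gives examples. Section 3 represents shapes on a Grassmann manifold. Sections 4 and 5 prove the two halves of the classification. Section 6 treats relabelling and homogeneity, and Section 7 draws the consequences for general shape analysis.

**2. Shape spaces and rank thresholds.** Throughout, $m\ge1$, $d=m+1$, $k\ge d+2$ and $E=\{1,\dots,k\}$. A configuration $x\in(\mathbb{R}P^m)^k$ is represented by a $d\times k$ matrix with nonzero columns. For $S\subset E$, let $r_x(S)$ be the rank of the columns in $S$, and write $S^c=E\setminus S$. We say that $x$ is in *general position* if any $d$ columns are independent. Let
$$\Sigma=(\mathbb{R}P^m)^k/PGL(m)$$
be the set of all projective shapes, with the quotient topology.

Let $\mathcal V\subset\Sigma$ be open. For $\xi,\eta\in\mathcal V$, write $\xi\sim\eta$ if the closures of $\{\xi\}$ and $\{\eta\}$ have a common point in $\mathcal V$. No continuous map from $\mathcal V$ to a Hausdorff space can distinguish two such shapes.

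DEFINITION 2.1. A nonempty open set $\mathcal V\subset\Sigma$ is a *compact projective shape space* if:

(i) every open cover of $\mathcal V$ has a finite subcover;

(ii) there is a continuous map $\pi$ from $\mathcal V$ onto a Hausdorff space $M$ such that $\pi(\xi)=\pi(\eta)$ only if $\xi\sim\eta$;

(iii) $\pi$ is one-to-one on the shapes of $\mathcal V$ that are in general position.

The space is *strict* if $\mathcal V$ itself is Hausdorff.

Thus the strict spaces are simply the nonempty open subsets of $\Sigma$ that are compact and Hausdorff. The wider definition allows identifications, but only those that the topology forces. The compact Hausdorff space $M=\mathcal V/\!\sim$ is determined by $\mathcal V$.

DEFINITION 2.2. A *rank threshold* is an integer-valued function $f$ on the subsets of $E$ such that:

(T1) $f(\varnothing)=0$, $f(E)=d$, and $f(\{i\})=1$, $f(E\setminus\{i\})=d$ for all $i$;

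(T2) $f(S)+f(S^c)\le d+1$ for all $S$;

(T3) $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ whenever $A\cap B=\varnothing$ or $A\cup B=E$.

A nonempty proper subset $S$ is *balanced* if $f(S)+f(S^c)=d$. The threshold is *strict* if no set is balanced.

By (T3), $f(S)+f(S^c)\ge d$ always. It follows that a function satisfying (T1) is a strict threshold if and only if
$$f(S)+f(S^c)=d+1,\qquad f(A)+f(B)+f(C)\in\{d+1,d+2\}\tag{2.1}$$
for all partitions of $E$ into two or three nonempty sets. Let $\mathcal V_f$ be the set of shapes of configurations satisfying
$$r_x(S)\ge f(S)\qquad\text{for all }S\subset E.$$

THEOREM 2.1. *The map $f\mapsto\mathcal V_f$ is a bijection from the rank thresholds onto the compact projective shape spaces, and $f(S)$ is the least rank of $S$ on $\mathcal V_f$. The space $\mathcal V_f$ is strict if and only if $f$ is strict. In that case it is a compact real-analytic manifold of dimension $m(k-m-2)$.*

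The proof occupies Sections 3–5.

EXAMPLE 2.1. If $0<w_i<1$ and $\sum w_i=d$, then $f(S)=\lceil\sum_{i\in S}w_i\rceil$ is a threshold. We call it *weighted*. Giving equal weights to the first $m+2$ landmarks and very small weights to the others yields the frame space of [14]. Giving equal weights to all landmarks yields the *Tyler space*
$$\mathcal T=\{\text{shapes with }r_x(S)\ge d|S|/k\text{ for all }S\}.$$
If $k$ and $d$ are coprime, $\mathcal T$ is the set of Tyler regular shapes of [10, 12]. In general it consists of the shapes that are semistable in the sense of [15].

EXAMPLE 2.2. For $m=1$ and $k=4$ there are three ways to split the landmarks into two pairs. On each splitting $f$ takes the values $(1,2)$, $(2,1)$ or $(1,1)$, and all choices are allowed. So there are 27 compact spaces. Eight are strict, and four of these come from frames.

EXAMPLE 2.3. Most compact spaces are not weighted. First let $m=1$, and fix a set $H$ of $2h\ge4$ landmarks. Choose one set from each complementary pair of $h$-subsets of $H$. Call $S$ large if $S\cap H$ is a chosen set or has more than $h$ elements. Put $f=2$ on large sets and $f=1$ on the other nonempty sets. Exactly one of $S,S^c$ is large and any two large sets meet, so (2.1) holds.

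A strict threshold $f$ for $(k,d)$ gives one for $(k+1,d+1)$. Add a landmark $*$, and put $f'(S)=f(S\setminus\{*\})+1$ if $*\in S$ and $f'(S)=f(S)$ otherwise, with the single exception $f'(E)=d+1$. Then (T1) and (2.1) are immediate. Hence there are at least
$$2^{\frac12\binom{2h}{h}},\qquad h=\lfloor(k-m+1)/2\rfloor,$$
strict spaces. A weighted threshold is determined by the position of $w$ relative to at most $d\,2^k$ hyperplanes in dimension $k-1$, so only $2^{O(k^2)}$ spaces are weighted.

**3. The Grassmannian representation.** We first exclude the most degenerate configurations.

LEMMA 3.1. *In a compact projective shape space, any $k-1$ landmarks span $\mathbb{R}^d$.*

PROOF. Otherwise the space contains a configuration $y$ whose landmarks $y_j$, $j\ne i$, lie in a hyperplane $H\subset\mathbb{R}^d$. By openness we may suppose that $y_i\notin H$ and that any $d-1$ of the other landmarks are a basis of $H$. For $c\in\mathbb{R}^{k-1}$, let $x(c)$ have landmarks $y_i$ and $y_j+c_jy_i$. It has the same shape as $x(\varepsilon c)$ for every $\varepsilon\ne0$. Letting $\varepsilon\to0$ shows that $x(c)$ belongs to the space and that $\pi(x(c))=\pi(y)$.

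For $c$ in a dense open set, $x(c)$ is in general position. Suppose that $x(c')$ has the same shape as $x(c)$. The transformation relating them fixes the point $y_i$. On $\mathbb{R}^d/\mathbb{R}y_i$ it fixes $k-1\ge d$ points in general position, so it acts there as a scalar. Hence $c'_j=\lambda c_j+\ell(y_j)$ for a number $\lambda$ and a linear form $\ell$ on $H$. These $c'$ lie in a subspace of dimension at most $d<k-1$. So the $x(c)$ represent more than one shape in general position, contrary to (iii). □

A $d\times k$ matrix of rank $d$ determines its row space, a point of the Grassmann manifold $\mathrm{Gr}$ of $d$-planes in $\mathbb{R}^k$. We use the same letter for both. The homogeneous coordinates of $x\in\mathrm{Gr}$ are the minors $x_I$, $|I|=d$, and we call $I$ a *basis* of $x$ if $x_I\neq0$. Then $r_x(S)$ is the maximum of $|I\cap S|$ over the bases, and ranks can only drop in a limit.

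The group $T=(\mathbb{R}\setminus\{0\})^k$ acts by scaling columns, so that $t\in T$ multiplies $x_I$ by $\prod_{i\in I}t_i$. Shapes of rank $d$ are the $T$-orbits of points of $\mathrm{Gr}$ with no zero column [7]. This is a homeomorphism, since both sets are the quotient of one open set of matrices by $GL(d,\mathbb{R})\times T$.

An open set $\mathcal V$ of such shapes therefore corresponds to an open $T$-invariant set $U\subset\mathrm{Gr}$. We write $U_f$ for the set corresponding to $\mathcal V_f$. In these terms:

- $x\sim y$ means that $\overline{Tx}\cap\overline{Ty}\cap U\ne\varnothing$.
- If $\overline{Tx}$ meets $U$, then $x\in U$.
- Condition (i) means that $U=TK$ for a compact set $K\subset U$. Equivalently, every sequence $x_n\in U$ has a subsequence along which $t_nx_n\to y\in U$ for suitable $t_n\in T$. We call $y$ a *registered limit*.

For $S\subset E$, let $x^S\in\overline{Tx}$ be the limit of $x$ when the columns in $S$ are multiplied by a factor tending to infinity. It retains the coordinates $x_I$ with $|I\cap S|=r_x(S)$, and the others become zero. Listing the columns of $S$ first, we can write
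$$x=\begin{pmatrix}P&*\\0&Q\end{pmatrix},\qquad x^S=\begin{pmatrix}P&0\\0&Q\end{pmatrix},\tag{3.1}$$
where $P$ has $r_x(S)$ rows. Consequently,
$$r_{x^S}(B)=r_x(B\cap S)+r_x(B\cup S)-r_x(S).\tag{3.2}$$
In particular, sets comparable with $S$ keep their rank. For a chain of sets $S_1,\dots,S_h$ we can apply these operations in turn. The result $x^{S_1\cdots S_h}$ retains exactly the coordinates with $|I\cap S_\alpha|=r_x(S_\alpha)$ for all $\alpha$.

Part (a) of the next lemma is close to the separation criterion of [10].

LEMMA 3.2. *Let $x_n\to x$ and $t_nx_n\to y$ in $\mathrm{Gr}$. After passing to a subsequence, there is a chain $S_1\subsetneq\cdots\subsetneq S_h$ of nonempty proper subsets, $h\ge0$, such that:*

(a) $r_x(S_\alpha)+r_y(S_\alpha^c)\le d$ *for every $\alpha$;*

(b) *if equality holds for every $\alpha$, then $x'=x^{S_1\cdots S_h}$ and $y'=y^{S_1^c\cdots S_h^c}$ lie in the same orbit;*

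(c) *if $h=0$, then $t_n$ converges in $T$ modulo scalars.*

PROOF. Pass to a subsequence along which all ratios $t_{n,i}/t_{n,j}$ converge or tend to infinity in modulus. This orders $E$ into blocks of decreasing magnitude. Let $S_\alpha$ be the union of the first $\alpha$ blocks. Then $t_n=\lambda_nt_n'$, where $\lambda_n$ is constant on blocks and $t_n'\to t'\in T$. This gives (c).

Put $S=S_\alpha$ and $r=r_x(S)$. The row space of $x_n$ contains an $r$-dimensional subspace on which $\|v_{S^c}\|\le C\|v_S\|$, with $C$ independent of large $n$. On its image under $t_n$ we have $\|v_{S^c}\|=o(\|v_S\|)$ uniformly. So $y$ contains an $r$-dimensional subspace of vectors vanishing on $S^c$. This proves (a).

In case (b), $x'$ and $y'$ are obtained from $x$ and $y$ by retaining the same set of coordinates. Retaining these coordinates is a map that commutes with $T$ and is continuous at $x$ and $y$. Moreover, $\lambda_n$ multiplies all of them by a common factor. Hence $y'=t'x'$. □

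**4. From thresholds to shape spaces.** Let $f$ be a threshold. Applying (T3) to the pairs $S,\{i\}$ and $S\cup\{i\},E\setminus\{i\}$, with $i\notin S$, gives
$$f(S)\le f(S\cup\{i\})\le f(S)+1.\tag{4.1}$$
For nonempty proper $S$, (T1) and (4.1) give $f(S^c)\ge\max(1,d-|S|+1)$. Hence
$$f(S)<\min(|S|,d)\qquad\text{if }S\text{ is balanced}.\tag{4.2}$$
Next apply (T3) to the disjoint pair $B\cap S,\ B\setminus S$ and to the covering pair $B\cup S,\ S^c$, and add. For all $B$ and $S$ we obtain
$$f(B)+d-f(S^c)\le f(B\cap S)+f(B\cup S).\tag{4.3}$$
We say that $S$ is *tight* for $x\in U_f$ if it is balanced and $r_x(S)=f(S)$.

PROPOSITION 4.1. *Let $x\in U_f$.*

(a) *If $S$ is tight for $x$, then $x^S\in U_f$.*

(b) *If $x_n\to x$ and $t_nx_n\to y\in U_f$, then $x\sim y$.*

(c) *Each point of $U_f\cap\overline{Tx}$ lies in the orbit of $x^{S_1\cdots S_h}$ for a chain, possibly empty, of sets tight for $x$.*

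PROOF. By (3.2) and (4.3),
$$r_{x^S}(B)\ge f(B\cap S)+f(B\cup S)-f(S)\ge f(B),$$
which proves (a). For (b), the chain of Lemma 3.2 satisfies
$$d\le f(S_\alpha)+f(S_\alpha^c)\le r_x(S_\alpha)+r_y(S_\alpha^c)\le d.\tag{4.4}$$
So every $S_\alpha$ is tight for $x$, and Lemma 3.2(b) applies. By (a), $x'\in U_f$, and $x'$ lies in both orbit closures.

For (c), take $x_n=x$. Then also $r_y(S_\alpha)\le r_x(S_\alpha)$. Every basis of $y$ therefore meets $S_\alpha$ in exactly $r_x(S_\alpha)$ elements, and $y=y'\in Tx'$. □

For a weighted threshold, compactness can be proved by minimizing a convex function. No such function is available in general, and we use a combinatorial argument instead.

PROPOSITION 4.2. *$U_f=TK$ for some compact set $K\subset U_f$.*

PROOF. For $\varepsilon>0$, let $K_\varepsilon$ consist of the $x\in\mathrm{Gr}$ such that, for every $S$, some $I$ with $|I\cap S|\ge f(S)$ has $|x_I|\ge\varepsilon\max_J|x_J|$. These are compact subsets of $U_f$. They increase as $\varepsilon$ decreases, and each point of $U_f$ is interior to one of them.

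Suppose that $U_f\ne TK_\varepsilon$ for all $\varepsilon$. The set
$$\{(x,\varepsilon):\varepsilon>0,\ x\in U_f\setminus TK_\varepsilon\}$$
is semialgebraic and has a limit point with $\varepsilon=0$. By the curve selection lemma ([4], Proposition 8.1.13), there is a real-analytic arc $(x(s),\varepsilon(s))$, $0\le s<1$, with $\varepsilon(0)=0$, that lies in this set for $s>0$. Write $s^{-u}=(s^{-u_1},\dots,s^{-u_k})$. We will have a contradiction if we find $u\in\mathbb{Z}^k$ such that
$$y(u)=\lim_{s\downarrow0}s^{-u}x(s)$$
lies in $U_f$.

For small $s>0$, the rank function $\rho$ of $x(s)$ is constant, and $\rho\ge f$. Let $v(I)$ be the order of vanishing of $x_I(s)$ at $0$. The bases of $y(u)$ are those bases of $x(s)$ that maximize $\sum_{i\in I}u_i-v(I)$.

Start with $u=0$. At step $n$, let $y_n$ be the current limit and put $\beta_n=f-r_{y_n}$. If $\beta_n\le0$, we are done. Otherwise let $A_n$ be minimal under inclusion among the sets maximizing $\beta_n$, and increase $u_i$ by one for each $i\in A_n$. We claim that
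$$\beta_{n+1}(S)\le\beta_n(S\cup A_n)\qquad\text{for all }S.\tag{4.5}$$

Write $A=A_n$. Represent the current arc by an analytic matrix whose value at $0$ has the triangular form (3.1) for the set $A$. Divide the columns in $A$ by $s$, and multiply the rows of $P$ by $s$. The new matrix is analytic, and its value at $0$ is
$$\begin{pmatrix}P&0\\ *&Q\end{pmatrix}.$$
This has rank $d$ and represents $y_{n+1}$. Hence $y_n^A\in\overline{Ty_{n+1}}$, and by (3.2),
$$\beta_{n+1}(S)\le f(S)-r_{y_n}(S\cap A)-r_{y_n}(S\cup A)+r_{y_n}(A).$$
If $A\subset S$, the right-hand side is $\beta_n(S)$, as required. Otherwise, (4.3) and (T2) bound it by
$$\beta_n(S\cup A)+\beta_n(S\cap A)-\beta_n(A)+1,$$
and $\beta_n(S\cap A)\le\beta_n(A)-1$ by minimality. This proves (4.5).

Suppose that the procedure never stops. Let $C$ be the set of labels lying in infinitely many $A_n$. For every large $n$ there is $N>n$ with $A_n\cup\cdots\cup A_{N-1}=C$ and $A_N\subset C$. Iterating (4.5) gives
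$$1\le\beta_N(A_N)\le\beta_n(C).$$
On the other hand, $u_i\to\infty$ for $i\in C$, while $u_j$ stays bounded for $j\notin C$. A basis $I$ of $x(s)$ with $|I\cap C|<\rho(C)$ can be changed into another basis by exchanging an element outside $C$ for one in $C$. For large $n$ this increases $\sum_{i\in I}u_i-v(I)$. So $r_{y_n}(C)=\rho(C)\ge f(C)$ for large $n$, which contradicts $\beta_n(C)\geq 1$. □

PROOF OF THEOREM 2.1, FIRST HALF. The set $U_f$ is open, and by (4.1) it contains all points in general position. Condition (i) is Proposition 4.2.

By Proposition 4.1(b), any two points of $U_f\cap\overline{Tx}$ are related by $\sim$. Hence $\sim$ is transitive. It is also closed. Indeed, let $x_n\sim y_n$, with $x_n\to x$ and $y_n\to y$ in $U_f$. Choose $z_n\in K\cap\overline{Tx_n}\cap\overline{Ty_n}$, and pass to a subsequence with $z_n\to z$. Then $z$ is a registered limit of both $x_n$ and $y_n$, so $x\sim z\sim y$.

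It follows that $M=K/\!\sim$ is compact and Hausdorff. Let $\pi:U_f\to M$ send a point to its class. If $x_n\to x$, then every subsequence has a further subsequence with $t_nx_n\in K$ and $t_nx_n\to y$. Along it, $\pi(x_n)\to\pi(y)=\pi(x)$. So $\pi$ is continuous, and (ii) holds. By (4.2), a point in general position has no tight set. Its orbit is closed in $U_f$ by Proposition 4.1(c), which gives (iii).

Now fix $S$. Take the landmarks in $S$ generic in a subspace of dimension $f(S)$, and take the others generic. The resulting point $x$ has
$$r_x(B)=\min\{d,\ \min(f(S),|B\cap S|)+|B\setminus S|\}\ge f(B)$$
by (4.1), and $r_x(S)=f(S)$. Thus $f(S)$ is the least rank of $S$ on $U_f$, and $f\mapsto\mathcal V_f$ is injective. If $S$ is balanced, then $x^S\in U_f$, and $r_{x^S}(S^c)<r_x(S^c)$ by (4.2) applied to $S^c$. So the orbit of $x$ is not closed in $U_f$, and $\mathcal V_f$ is not Hausdorff.

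If $f$ is strict, (4.4) forces $h=0$. By Lemma 3.2(c), $T$ modulo scalars acts properly on $U_f$. It also acts freely. For if a nonscalar $t$ fixed $x$, the row space would split along the eigenspaces of $t$, giving $r_x(S)+r_x(S^c)=d$ for a nonempty proper $S$. The quotient is therefore a compact analytic manifold of dimension $d(k-d)-(k-1)=m(k-m-2)$. □

**5. From shape spaces to thresholds.** Now let $U\subset\mathrm{Gr}$ correspond to an arbitrary compact projective shape space, and put
$$f(S)=\min_{x\in U}r_x(S).$$
Lemma 3.1 gives (T1). The arguments of this section use only (T1), the openness and invariance of $U$, and conditions (i) and (ii).

Let $L$ be a linear space of $d\times k$ matrices. An element of $L$ is *generic in $L$* if the only minors $x_I$ vanishing at it are those that vanish identically on $L$. The first lemma takes the place of algebraic hypotheses on $U$.

LEMMA 5.1. *If some element of $L$ represents a point of $U$, then so does every generic element of $L$.*

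PROOF. Let $x$ be generic. Since $U$ is open, it contains a generic $x_0\in L$. Put $x(s)=(1-s)x_0+sx$. We first prove the following claim: if $x(s_n)\in U$, where $s_n\to s_0$ and $s_n\ne s_0$, then $x(s)\in U$ for all $s\ne s_0$ near $s_0$.

Pass to a subsequence with $t_nx(s_n)\to y\in U$, and choose a basis $I$ of $y$. A point with basis $I$ has a unique representative whose columns in $I$ form the identity matrix. Denote its other entries by $Y_{ij}$, $i\in I$, $j\notin I$. The group $T$ multiplies $Y_{ij}$ by $t_j/t_i$, and the entries $Y_{ij}(s)$ of $x(s)$ are rational functions.

Join $i$ to $j$ when the corresponding entry of $y$ is nonzero, and choose a spanning forest of this graph on $E$. After multiplying the columns of $x(s)$ by nonzero rational functions of $s$, we may suppose that its entries on the forest equal those of $y$ identically. Then $t_{n,j}/t_{n,i}\to1$ along the forest, so we may take $t_n$ constant on each component.

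If $i$ and $j$ lie in the same component, $Y_{ij}(s_n)$ tends to the entry of $y$. Being rational, $Y_{ij}(s)$ has the same limit as $s\to s_0$. If they lie in different components and $Y_{ij}\not\equiv0$, let $v_{ij}$ be its order at $s_0$. Then
$$|t_{n,j}/t_{n,i}|\,|s_n-s_0|^{v_{ij}}\to0.$$
Fix $n$ so large that all these numbers, and $|s_n-s_0|$, are less than one. Define real numbers $u_i$ by $|t_{n,i}|=|s_n-s_0|^{u_i}$. Then $u_j-u_i+v_{ij}>0$ for all such pairs, so $|s-s_0|^ux(s)\to y$ as $s\to s_0$ from either side. Since $U$ is open and invariant, the claim follows.

The set of $s_0$ having a punctured neighborhood on which $x(s)\in U$ is open and contains $0$. By the claim it is closed, so it contains $1$. Take $s_n\to1$, $s_n\neq1$, with $t_nx(s_n)\to y\in U$. Since $x$ is generic, $x_I(s_n)/x_I\to1$ for every minor that is not identically zero on $L$. Therefore $t_nx\to y$, and $x\in U$. □

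LEMMA 5.2. *For every nonempty proper $S$, we have $f(S)+f(S^c)\ge d$. If equality holds, and $x\in U$ has $r_x(S)=f(S)$, then $x^S\in U$.*

PROOF. Put $r=d-f(S^c)$ and suppose that $f(S)\le r$. It suffices to show that each $x\in U$ with $r_x(S)\le r$ has $r_x(S)=r$ and $x^S\in U$. Call $z$ *split* if $r_z(S)\le r$ and $r_z(S^c)\le d-r$. Equivalently, every basis of $z$ meets $S$ in exactly $r$ elements. This condition is closed and invariant.

Consider the matrices
$$x(a,b)=\begin{pmatrix}P&aR\\ bR'&Q\end{pmatrix},$$
with the columns divided as $S,S^c$ and the rows as $r,d-r$. The linear spaces of upper and of lower block triangular matrices both meet $U$, by the definition of $f$. For generic blocks, Lemma 5.1 thus gives $x(1,0),x(0,1)\in U$. Since $x(1,\varepsilon)$ and $x(\varepsilon,1)$ lie in the same orbit, continuity gives $\pi(x(1,0))=\pi(x(0,1))$. By (ii), the two orbit closures have a common point in $U$, and this point is split.

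Now let $x\in U$ have $r_x(S)\le r$. It is a limit of generic upper block triangular points $x_n$, and we have just found split points $z_n\in U$ with $\pi(z_n)=\pi(x_n)$. A registered limit $z$ of the $z_n$ is split and satisfies $\pi(z)=\pi(x)$. By (ii), $\overline{Tx}$ contains a split point $z'\in U$. Hence $r_x(S)=r$.

Finally, let $t_nx\to z'$. The coordinates deleted in forming $x^S$ all vanish at $z'$, so also $t_nx^S\to z'$. Therefore $x^S\in U$. □

LEMMA 5.3. *Let $A,B$ be disjoint, $a=f(A)$ and $0\le b\le d-a$. There is $y\in U$ such that $r_y(A)\le a$ and either $r_y(B)\le b$ or $r_y(B^c)\le d-b$.*

PROOF. Let $L$ consist of the matrices whose columns in $A$ vanish outside the first $a$ rows. It meets $U$. Define $x(\varepsilon)\in L$ by taking its columns in $B$ to be $p_j+\varepsilon q_j$, where $p_j$ vanishes outside the last $b$ rows, and its other columns to be constant. Choose all free entries generically.

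If $|I\cap A|>a$, the minor indexed by $I$ vanishes on $L$. If $|I\cap A|\le a$, multilinearity gives
$$x_I(\varepsilon)=\varepsilon^{v(I)}(c_I+O(\varepsilon)),\qquad v(I)=\max(|I\cap B|-b,\,0).$$
Here $c_I\ne0$, because $c_I$ is a nonzero polynomial in the free entries. To see this, take distinct coordinate vectors for the columns in $I\cap A$ and for $\min(b,|I\cap B|)$ of the $p_j$, $j\in I\cap B$. Set the other $p_j$ equal to zero, and complete to a basis using their $q_j$ and the remaining columns.

By Lemma 5.1, $x(\varepsilon)\in U$ for small $\varepsilon\neq0$. Let $y\in U$ be a registered limit as $\varepsilon\to0$. Then $r_y(A)\le a$. If both alternatives fail, $y$ has bases $I,J$ with
$$|I\cap B|>b>|J\cap B|.$$
Choose $i\in(I\setminus J)\cap B$. We can also choose $j\in(J\setminus I)\setminus B$ so that $I'=I\setminus\{i\}\cup\{j\}$ has at most $a$ elements in $A$. Indeed, if $|I\cap A|<a$, any such $j$ will do. If $|I\cap A|=a$, then $J$ has more elements than $I$ outside $A\cup B$, and we choose $j$ there.

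Put $J'=J\setminus\{j\}\cup\{i\}$. Then $v(I')=v(I)-1$ and $v(J')=v(J)=0$. Hence the ratio $x_{I'}x_{J'}/(x_Ix_J)$ tends to infinity in modulus along $x(\varepsilon)$. But this ratio is $T$-invariant and continuous at $y$, a contradiction. □

PROOF OF THEOREM 2.1, SECOND HALF. For nonempty proper $S$, apply Lemma 5.3 with $A=\varnothing$, $B=S$ and $b=f(S)-1$. The first alternative is impossible, so $f(S^c)\le d-f(S)+1$. This is (T2).

Next let $A,B$ be disjoint and nonempty, with $a=f(A)$ and $b=f(B)$. We show that $f(A\cup B)\le a+b$, and may assume that $a+b\le d$. Take $y$ from Lemma 5.3. In the first alternative, $r_y(A\cup B)\le a+b$. In the second, Lemma 5.2 shows that $r_y(B^c)=f(B^c)=d-b$ and that $y^{B^c}\in U$. At this point of $U$, the set $B$ has rank $b$ and $A$ has rank at most $a$. So (T3) holds for disjoint pairs.

For covering pairs we use orthogonal complements. We have $(tx)^\perp=t^{-1}x^\perp$ and
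$$r_{x^\perp}(S)=|S|-d+r_x(S^c).\tag{5.1}$$
Hence $\{x^\perp:x\in U\}$ has all the properties used in this section, with $k-d$ in place of $d$. Its least rank function is $|S|-d+f(S^c)$. Subadditivity of this function on disjoint pairs is (T3) for covering pairs. So $f$ is a threshold.

Clearly $U\subset U_f$. Conversely, let $x\in U_f$, and choose $x_n\to x$ in general position. By Lemma 5.1, $x_n\in U$. Let $y\in U$ be a registered limit. The chain of Lemma 3.2 satisfies (4.4), so each $S_\alpha^c$ is balanced and $r_y(S_\alpha^c)=f(S_\alpha^c)$. Repeated use of Lemma 5.2 gives $y'\in U$. By Lemma 3.2(b), $x'\in U$. Since $x'\in\overline{Tx}$, we conclude that $x\in U$. □

**6. Relabelling and homogeneity.** Since $f$ can be read off from $\mathcal V_f$, a permutation of the labels preserves the space if and only if it preserves the threshold.

THEOREM 6.1. *The Tyler space $\mathcal T$ is the only compact projective shape space that is invariant under all relabellings. It is strict if and only if $k$ and $m+1$ are coprime. If they are not coprime, no strict space is invariant even under the cyclic relabelling $i\mapsto i+1 \pmod k$.*

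PROOF. Let $f$ be invariant under the cyclic relabelling. For $0\le s\le k$, let $\phi(s)$ be its value on $s$ consecutive labels, and put $e(s)=\phi(s)-sd/k$. Since $e(0)=e(k)=0$, we can regard $e$ as a function on $\mathbb{Z}/k\mathbb{Z}$.

Apply (T3) to two adjacent intervals if $s+t\le k$, and to $\{1,\dots,s\}$ and $\{k-t+1,\dots,k\}$ otherwise. Together with (T2), this gives
$$e(s+t)\le e(s)+e(t),\qquad e(s)+e(-s)\le1.$$
From $0=e(ks)\le k\,e(s)$ we get $e\ge0$. If $e(s)\ge1$, then $e(-s)=0$, and
$$e(s)=e\big((k-1)(-s)\big)\le(k-1)e(-s)=0,$$
which is absurd. Hence $0\le e<1$, that is, $\phi(s)=\lceil sd/k\rceil$.

If $f$ is invariant under all relabellings, it follows that $f(S)=\lceil d|S|/k\rceil$. In either case, an interval of length $s$, $0<s<k$, is balanced exactly when $k$ divides $sd$. Such an $s$ exists exactly when $k$ and $d$ have a common factor. □

Let $M$ now denote the Hausdorff space $\mathcal T/\!\sim$, and let $U\subset\mathrm{Gr}$ correspond to $\mathcal T$. For $k=4$ and $m=1$, the cross-ratio identifies $M$ with a circle (see [10, 12]). This case is exceptional.

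THEOREM 6.2. *If $(k,m)\ne(4,1)$, then $M$ is not homeomorphic to a homogeneous space of a compact Lie group. If in addition $k$ and $m+1$ have a common factor, then $M$ is not a topological manifold.*

PROOF. *The case of a common factor.* Choose $S$ with $0<s=|S|<k$ such that $r=sd/k$ is an integer. Let $z$ be block diagonal, with the landmarks of $S$ in general position in $\mathbb{R}^r$ and the others in general position in $\mathbb{R}^{d-r}$. Then
$$r_z(B)=\min(|B\cap S|,r)+\min(|B\setminus S|,d-r)\ge d|B|/k.$$
So $z\in U$, and its only tight sets are $S$ and $S^c$. No other set can be tight for a point near $z$.

Use the coordinates $Y$ from the proof of Lemma 5.1, for a basis of $z$. They have the block form
$$Y=\begin{pmatrix}Y_1&R\\R'&Y_2\end{pmatrix}.$$
At $z$, the blocks $R,R'$ vanish and all entries of $Y_1,Y_2$ are nonzero. Each of $R,R'$ has
$$a=r(k-s-d+r)=(d-r)(s-r)$$
entries, and $a\ge2$ unless $(k,d)=(4,2)$. Use $T$ to make the first row and column of $Y_1$ and of $Y_2$ consist of ones, and let $\eta\in\mathbb{R}^N$ list their other entries. The remaining freedom is $(R,R')\mapsto(\tau R,\tau^{-1}R')$, $\tau\ne0$.

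Let $\eta$ range over a small closed ball about its value at $z$, and let $\|R\|\,\|R'\|\le\varepsilon$ with $\varepsilon$ small. All these points can be moved close to $z$, so they lie in $U$. The set $S$ is tight when $R'=0$, and $S^c$ is tight when $R=0$. By Proposition 4.1, two such points are related by $\sim$ exactly when they have the same $\eta$ and the same product $R\otimes R'$. Thus $\pi$ induces a homeomorphism from the compact set of pairs $(\eta,R\otimes R')$ onto a subset of $M$.

This subset is a neighborhood of $\pi(z)$. Indeed, if $\pi(x_n)\to\pi(z)$, any registered limit $y$ satisfies $y\sim z$. The orbit of $z$ is closed in $U$, so $z\in\overline{Ty}$. Hence $y$, and the corresponding $x_n$ for large $n$, lie in the open invariant set where $\eta$ is inside the ball and $\|R\|\,\|R'\|<\varepsilon$.

Near $\pi(z)$, therefore, $M$ is the product of $\mathbb{R}^N$ with the cone over
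$$Z=(S^{a-1}\times S^{a-1})/\{\pm1\}.$$
For $a\ge2$, $Z$ is a closed manifold of dimension at least two with a connected double cover. Its mod 2 homology is nonzero in the distinct degrees $1$ and $2a-2$. So the local homology of $M$ at $\pi(z)$ is nonzero in two degrees, and $M$ is not a manifold.

*The coprime case.* By (5.1), orthogonal complementation identifies the Tyler spaces for $(k,d)$ and $(k,k-d)$. We may therefore assume that $k>2d$.

Let $W\subset(\mathbb{R}^d\setminus\{0\})^k$ be the set of matrices with shape in $\mathcal T$. A matrix outside $W$ has $s$ columns of rank $r$, where $1\le r\le d-1$ and $r<sd/k<s/2$. This condition defines a submanifold of codimension
$$(s-r)(d-r)\ge(r+1)(d-r)\ge d.$$
Since $(\mathbb{R}^d\setminus\{0\})^k$ is homotopy equivalent to $(S^{d-1})^k$, transversality shows that $W$ is $(d-2)$-connected and that $\pi_{d-1}(W)$ maps onto $\mathbb{Z}^k$.

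The group $(GL(d,\mathbb{R})\times T)/(\mathbb{R}\setminus\{0\})$ acts freely and properly on $W$, with quotient $M$. It has finitely many components, and its identity component has maximal compact subgroup $SO(d)$. So $W$ is homotopy equivalent to a principal $SO(d)$-bundle $X$ over a finite connected cover $M'$ of $M$. The closed manifold $X$ has dimension
$$\dim X=(d-1)(k-d-1)+\tfrac12d(d-1)<(d-1)k.\tag{6.1}$$
Suppose that $M$ is homeomorphic to a compact homogeneous space.

If $d=2$, the homotopy sequence of the circle bundle $X\to M'$ gives $b_1(M')\ge k-1$ for the first Betti number. A compact homogeneous space has a metric of nonnegative Ricci curvature. By Bochner's theorem (see [1]), its finite covers satisfy $b_1\le\dim$. Since $\dim M'=k-3$, this is a contradiction.

If $d\ge3$, then $X$ is simply connected. The rational homotopy groups of compact Lie groups have finite total dimension. By the homotopy sequences, the same holds for $M$ in degrees at least two, and then for $X$. Thus $X$ is rationally elliptic. We use two facts from [6] about the Lusternik–Schnirelmann category $\operatorname{cat}$.

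- For a simply connected, rationally elliptic finite complex, $\dim\pi_{\rm even}\otimes\mathbb{Q}\le\dim\pi_{\rm odd}\otimes\mathbb{Q}\le\operatorname{cat}$ (Section 32).
- A $(d-2)$-connected complex $X$ has $\operatorname{cat}X\le\dim X/(d-1)$ (Section 27).

With (6.1), these give
$$k\le\dim\pi_{d-1}(X)\otimes\mathbb{Q}\le\operatorname{cat}X<k,$$
which is impossible. □

**7. Consequences for general shape analysis.** The strategy of [14] asks for an open dense set of shapes that carries, if possible, a homogeneous structure. For compact spaces of projective shapes, its outcome is now known. Theorem 2.1 lists the candidates, and Theorems 6.1 and 6.2 show that one must choose between homogeneity and independence of the labelling. Table 1 compares the situation with the other types of shape.

TABLE 1
*Properties of compact shape spaces; in the projective rows $(k,m)\ne(4,1)$*

| Shape space | Label invariant | Manifold | Homogeneous |
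|---|---|---|---|
| Planar similarity | yes | yes | yes |
| Affine | yes | yes | yes |
| Projective, by a frame | no | yes | yes |
| Tyler, $\gcd(k,m+1)=1$ | yes | yes | no |
| Tyler, $\gcd(k,m+1)>1$ | yes | no | no |
| Any other projective space | no | if $f$ is strict | not determined here |

REMARK 7.1. Theorem 6.1 bears on the design of a study. A compact label-invariant manifold is available when $k$ is odd for $m=1$ or $m=3$, and when $k$ is not a multiple of three for $m=2$. With six planar landmarks, as in the face data of [14], the only label-invariant compact space is singular.

REMARK 7.2. In [14], two mean shapes are compared by a group element that carries one to the other. By Theorem 6.2, no compact Lie group acts transitively on the label-invariant space, except in the case of the cross-ratio. The dependence of that method on a choice of landmarks therefore cannot be removed by finding a better compact space.

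REMARK 7.3. Our results concern open sets of shapes, with only the forced identifications. They do not rule out noncompact label-invariant manifolds, such as those of [10], or compactifications obtained by adding ideal points that are not shapes of $k$ landmarks.
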